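\documentclass[onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}

\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\R}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\F}{{\rm GF}}
\newcommand{\C}{\mathcal C}
\newcommand{\cf}{\mathscr C}
\newcommand{\MP}{\mathrm{MP}}
\newcommand{\ud}{\mathrm d}
\newcommand{\ii}{\mathrm i}
\newcommand{\one}{\mathbf 1}
\newcommand{\va}{\mathbf a}
\newcommand{\vb}{\mathbf b}
\newcommand{\vc}{\mathbf c}
\newcommand{\vx}{\mathbf x}
\newcommand{\A}{\mathbf A}
\newcommand{\B}{\mathbf B}

\begin{document}

\title{On a question of Babadi and Tarokh: the rate $1/n$ for the expected spectral distribution of a product}
\author{Claude}
\date{Autonomous unpublished manuscript}
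\maketitle

\begin{abstract}
Let $\A$ and $\B$ be random matrices formed from $N_a$ and $N_b$ independent, uniformly chosen codewords of two linear codes of length $n$ over $\F(q)$, both of dual distance at least 5. Xia, Wang and Xiong showed that the expected spectral distribution of the normalized Gram matrix of $\A\B^*$ approaches its limiting law at the rate $\log\log n/\log n$ in the Kolmogorov distance. We prove the bound $C/N_a$ for all $n,N_a,N_b$, where $C$ is an absolute constant. For fixed aspect ratios this is $O(1/n)$, and this order is exact for every such pair of codes if $q$ is odd or $N_a+N_b>n$. The empirical spectral distribution itself is within $O(\log n/N_a)$ of the limiting law with high probability.
\end{abstract}

\section{Introduction}\label{sec-intro}

The spectrum of a large matrix with independent entries obeys universal laws, and these laws can serve as a test of the joint randomness of a family of sequences. Babadi and Tarokh applied this test to linear block codes. They showed that if the dual distance is large, then a matrix of randomly chosen codewords has nearly the same spectral distribution as a truly random matrix \cite{ba1}, and that the same holds for a product of two such matrices \cite{ba2}. Their simulations suggested that Gold codes pass the test as well, although the dual distance of these codes is only 5, and they asked for an explanation.

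This question was answered by Xia and Xiong \cite{xx} for one matrix, and by Xia, Wang and Xiong \cite{xwx} for the product. Both papers use the moment method and obtain the rate $\log\log n/\log n$, where $n$ is the code length. For one matrix, Chan, Tarokh and Xiong \cite{ctx} later proved the rate $n^{-1/4+o(1)}$ with high probability (see also \cite{chan}), and asked which dual distance guarantees the rate $n^{-1}$. For one matrix with independent entries, G\"otze and Tikhomirov \cite{gt} proved the rate $n^{-1}$ for the expected distribution under moment assumptions. For the product of two matrices from codes we know of no published improvement on \cite{xwx}. The purpose of this paper is to show that dual distance 5 already gives the rate $n^{-1}$ for the expected spectral distribution of the product.

We begin with some notation. Let $\F(q)$ have characteristic $p$, and let $\psi(z)=\exp(2\pi\ii\tr_{q/p}(z)/p)$ be its standard additive character, which we apply to vectors component-wise. Put $\kappa=1$ if $q$ is even and $\kappa=0$ if $q$ is odd. A linear code $\C\subset\F(q)^n$ has dual distance at least 5 if $\C^\perp$ contains no word of weight $1,2,3$ or $4$. An $N\times n$ random matrix is \emph{based on} $\C$ if its rows are independent and uniformly distributed on $\psi(\C)$. The Gram matrix of $\Phi$ is $\Phi\Phi^*$, and the empirical spectral distribution of a Hermitian matrix is the function which assigns to $x$ the proportion of eigenvalues not exceeding $x$. We write $\mu_{\MP}(y)$ for the Marchenko-Pastur law with mean 1 and variance $y$, and $\boxplus,\boxtimes$ for free additive and free multiplicative convolution \cite{ns}.

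Our main result is the following.

\begin{thm}\label{1:thm}
Let $\C^a,\C^b$ be linear codes of length $n$ over $\F(q)$, both of dual distance at least 5. Let $N_a,N_b$ be any positive integers, and put $y_a=n/N_a$, $y_b=n/N_b$. Let $\A$ and $\B$ be independent random matrices of sizes $N_a\times n$ and $N_b\times n$, based on $\C^a$ and $\C^b$. Denote by $M_\cf(x)$ the empirical spectral distribution of the Gram matrix of $\frac1{\sqrt{N_aN_b}}\A\B^*$. Put $M_\boxtimes(x)=0$ for $x<0$ and
\[M_\boxtimes(x)=1-y_a+y_a\,\big(\mu_{\MP}(y_a)\boxtimes\mu_{\MP}(y_b)\big)([0,x])\qquad\text{for }x\ge0.\]
There is an absolute constant $C$ such that
\begin{equation}\label{1:mean}
\sup_{x\in\R}\big|\E M_\cf(x)-M_\boxtimes(x)\big|\le\frac C{N_a}=\frac{Cy_a}{n},
\end{equation}
and such that for every $t\ge0$
\begin{equation}\label{1:tail}
\PP\left(\sup_{x\in\R}\big|M_\cf(x)-M_\boxtimes(x)\big|>\frac{C(\log(2n)+t)}{N_a}\right)\le e^{-t}.
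\end{equation}
In the other direction,
\begin{equation}\label{1:lower}
\sup_{x\in\R}\big|\E M_\cf(x)-M_\boxtimes(x)\big|\ge\frac{y_a+y_b-\kappa y_ay_b}{(1+\sqrt{y_a})^4(1+\sqrt{y_b})^4}\cdot\frac1{N_a}.
\end{equation}
\end{thm}

Let us compare Theorem \ref{1:thm} with \cite[Theorem 1]{xwx}. The proof given there estimates the mean $\E M_\cf$, so the statement to compare is (\ref{1:mean}). It replaces $\log\log n/\log n$ by $1/n$ under the same hypothesis on the codes. It also allows $y_a=1$ and $y_b=1$, which were excluded, and it allows the ratios to tend to $0$ or $\infty$ with $n$. The right side of (\ref{1:lower}) is positive exactly when $q$ is odd or $N_a+N_b>n$. In that range, for fixed $y_a,y_b$, the distance in (\ref{1:mean}) therefore has exact order $1/n$ for every admissible pair of codes. In particular Gold codes achieve the same order as matrices of independent signs, which correspond to the code $\F(2)^n$. We do not prove a matching lower bound when $q$ is even and $N_a+N_b\le n$, nor one for (\ref{1:tail}).

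Sharp local laws for matrices with dependent coordinates were recently obtained in \cite{fmpw,mm}. They assume that quadratic forms in a row concentrate outside an event of probability smaller than every power of $1/n$. This fails for Gold codes, in which a row equals the all-one vector with probability $(n+1)^{-2}$. In our setting only the variance of a quadratic form is known.

The proof has two parts. In Section \ref{sec-count} we prove Theorem \ref{2:thm}, which concerns the sum of $\A^*\A$ and a Hermitian matrix $D$, and is uniform in $D$. In Section \ref{sec-thm1} we use Sylvester's law of inertia to reduce the product to such a sum. To study the sum, we add the rows one at a time, as Marchenko and Pastur did \cite{mp}, while the spectral parameter moves along a characteristic of the limiting equation. The use of characteristics goes back to Pastur \cite{pas} and was developed for local laws in \cite{hl,vsw}. Moving a real spectral parameter after each rank-one update is the barrier method of \cite{bss,sv}. If only the variance bound is used at each step, the errors add up to $\log n$. The main new ingredient is Lemma \ref{2:lemZ}, which removes this logarithm. It shows that the randomness of the earlier rows gives the relevant quadratic forms lighter tails than the variance bound alone implies.

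\section{Estimate of the eigenvalue counting function}\label{sec-count}

Throughout, $C$ and $c$ are positive absolute constants which may change from line to line. Both $X\ll Y$ and $X=O(Y)$ mean $|X|\le CY$. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm. For a random variable $X$ we write $\|X\|_p=(\E|X|^p)^{1/p}$, with $|X|=\|X\|_F$ if $X$ is a matrix, and we use the Orlicz norm
\[\|X\|_{\exp}=\inf\{t>0:\ \E e^{|X|/t}\le2\}.\]
We have $\PP(|X|\ge t)\le2e^{-t/\|X\|_{\exp}}$. Conversely, if $\PP(|X|>t)\le 2e^{-t/K}$ for all $t\ge K$, then $\|X\|_{\exp}\ll K$. Also $\|X\|_2\ll\|X\|_{\exp}$ and $\||X|^{1/2}\|_{\exp}\ll\|X\|_{\exp}^{1/2}$.

Let $H$ be an $n\times n$ Hermitian matrix with eigenvalues $\lambda_1,\dots,\lambda_n$, and let $\mu$ be a compactly supported probability measure on $\R$. For $x\in\R$ and $z$ in the upper half-plane $\CC^+$, define
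\begin{gather*}
g_\mu(z)=n\int\frac{\mu(\ud\lambda)}{\lambda-z},\qquad
\Lambda(H,\mu;z)=\im z\cdot\big|\tr(H-z)^{-1}-g_\mu(z)\big|,\\
\Delta(H,\mu;x)=\#\{i:\lambda_i\le x\}-n\mu((-\infty,x]).
\end{gather*}
Clearly $\Lambda\le2n$ and $|\Delta|\le n$. Let $\Pi_k$ be the image of $\mu_{\MP}(n/k)$ under $\lambda\mapsto k\lambda$, and let $\Pi_0$ be the point mass at $0$. This is the free Poisson law of rate $k/n$ and jump size $n$, whose $R$-transform is $k/(1-n\zeta)$ \cite[Lecture 12]{ns}. Additivity of the $R$-transform gives $\Pi_j\boxplus\Pi_k=\Pi_{j+k}$, as well as the Marchenko-Pastur equation \cite{mp}
\begin{equation}\label{2:mp}
g_{\mu\boxplus\Pi_k}(z)=g_\mu\left(z-\frac k{1+g_{\mu\boxplus\Pi_k}(z)}\right),\qquad z\in\CC^+.
\end{equation}

\begin{thm}\label{2:thm}
Let $\A$ be an $N\times n$ random matrix based on a linear code $\C$ over $\F(q)$ of dual distance at least 5. Let $D$ be a random $n\times n$ Hermitian matrix which is independent of $\A$, takes finitely many values, and is real if $q$ is even. Suppose that a compactly supported probability measure $\mu$ and a number $K\ge1$ satisfy $\|\Lambda(D,\mu;z)\|_{\exp}\le K$ for all $z\in\CC^+$. Put $H=D+\A^*\A$ and $\nu=\mu\boxplus\Pi_N$. Then for all $z\in\CC^+$, $x\in\R$ and $L\ge1+\log n$,
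\begin{gather}
\|\Lambda(H,\nu;z)\|_{\exp}\le CK,\label{2:a}\\
|\E\Delta(H,\nu;x)|\le\sup_t|\E\Delta(D,\mu;t)|+CK^2,\label{2:b}\\
\PP\Big(|\Delta(H,\nu;x)|>\sup_t|\Delta(D,\mu;t)|+CL\Big)\le4e^{-cL/K}.\label{2:c}
\end{gather}
\end{thm}

The constants depend neither on the size of $D$ nor on any regularity of $\mu$, and this is what makes the application to products possible. For $D=0$, (\ref{2:b}) gives the rate $1/N$ for the expected spectral distribution in the one-matrix model of \cite{xx,ctx}. The proof of Theorem \ref{2:thm} occupies the rest of this section.

\subsection{Setting up the problem}

The code enters only through the following lemma (cf.\ \cite[Corollary 7]{ctx}).

\begin{lemma}\label{2:lemQ}
Let $\vb,\vc$ be independent column vectors, uniformly distributed on $\psi(\C)$. For every $n\times n$ matrix $T$ we have $\E\,\vb^*T\vb=\tr T$ and
\begin{equation}\label{2:var}
\E(\vb^*T\vb-\tr T)^2=\sum_{i\ne j}(T_{ij}T_{ji}+\kappa T_{ij}^2),\qquad
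\E|\vb^*T\vb-\tr T|^2\le2\|T\|_F^2.
\end{equation}
Moreover, for every vector $\vx$,
\begin{equation}\label{2:four}
\E|\vx^*\vb|^4\le3\|\vx\|^4,\qquad\E\|T\vb\|^4\le3\|T\|_F^4,\qquad\E|\vb^*T\vc|^4\le9\|T\|_F^4.
\end{equation}
\end{lemma}

\noindent{\bf Proof.} Any four coordinates of a uniform codeword are independent and uniform on $\F(q)$. Since $|b_i|=1$, we have $\vb^*T\vb-\tr T=\sum_{i\ne j}T_{ij}\bar b_ib_j$, which has mean zero. For $i\ne j$ and $k\ne l$, the expectation $\E\,\bar b_ib_j\bar b_kb_l$ equals $1$ if $(k,l)=(j,i)$, equals $\kappa$ if $(k,l)=(i,j)$, and vanishes otherwise. This gives (\ref{2:var}). Applying it to $\vx\vx^*$ and $T^*T$ gives the first two bounds in (\ref{2:four}), and these imply the third. \quad$\square$

We need two standard inequalities for martingale differences $d_i$. Here $\E_{i-1}$ denotes conditional expectation given the past. If the $d_i$ take values in a finite-dimensional Hilbert space and $2\le p\le8$, then Burkholder's inequality (\cite[Theorem 21.1]{bur}, \cite[Theorem 4.1]{pin}) gives
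\begin{equation}\label{2:burk}
\Big\|\sum_id_i\Big\|_p\ll\Big(\sum_i\big\|\E_{i-1}|d_i|^2\big\|_{p/2}\Big)^{1/2}+\Big\|\max_i|d_i|\Big\|_p.
\end{equation}
If the $d_i$ are real, $|d_i|\le b$ and $\sum\E_{i-1}d_i^2\le v$, then Freedman's inequality \cite{fre} gives
\begin{equation}\label{2:freed}
\PP\Big(\Big|\sum_id_i\Big|\ge t\Big)\le2\exp\left(-\frac{t^2}{2(v+bt)}\right).
\end{equation}

\smallskip
\noindent\emph{The characteristic.} Write $\A^*\A=\sum_{k=1}^N\va_k\va_k^*$. The $\va_k$ are independent and uniform on $\psi(\C)$, because this set is closed under conjugation. For $0\le k\le N$ put
\[H_k=D+\sum_{i\le k}\va_i\va_i^*,\qquad\mu_k=\mu\boxplus\Pi_k,\qquad g_k=g_{\mu_k}.\]
Let $\E_k$ be conditional expectation with respect to $\mathcal F_k=\sigma(D,\va_1,\dots,\va_k)$. Fix $z\in\CC^+$ and define
\[g=g_N(z),\qquad w=\frac1{1+g},\qquad z_k=z-(N-k)w,\qquad\eta_k=\im z_k.\]
Then $wg=1-w$ and $\eta_k\ge\im z$, and (\ref{2:mp}) shows that $g_k(z_k)=g$ for all $k$. We shall use the deterministic quantities
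\[s=|w|\im g\in(0,1],\quad m_k=\eta_k\im g,\quad\rho_k=\frac{|w|}{\eta_k}=\frac s{m_k},\quad\sigma_k=\frac s{\sqrt{m_k}},\quad r_k=\sigma_k^{-2},\quad\varepsilon_k=\frac{\sigma_k}{\sigma_N}.\]
Thus $m_k\le n$, $m_{k-1}=m_k+s^2$, $r_{k-1}=r_k+1$ and $\sigma_k^2=s\rho_k$. One may think of $m_k$ as the number of eigenvalues seen from the point $z_k$.

Until Section \ref{sec-pf2} we fix a number $L$ and assume that
\begin{equation}\label{2:stand}
1\le L\le m_N/C_0.
\end{equation}
Here $C_0\ge4$ is a large absolute constant. It will be chosen in the proof of Lemma \ref{2:lemtau}, and no implied constant before that choice depends on it. Put $L_k=L\varepsilon_k^{-1/2}$, which decreases in $k$ to $L_N=L$. Since $m_k=m_N\varepsilon_k^{-2}$, we have
\begin{equation}\label{2:size}
\sigma_k\le\varepsilon_k\le1,\quad\sigma_k^2\le\rho_k\le\sigma_k\varepsilon_k,\quad\rho_kL_k\le\frac{\varepsilon_k}{C_0},\quad\rho_k^2L_k\le\sigma_k^2\varepsilon_k,\quad\rho_k^2L_k^2\le\frac{L\sigma_k^2\varepsilon_k}{C_0}.
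\end{equation}
The $r_k$ are at least 1 and have unit spacing. Comparison with an integral gives, for $\alpha>0$,
\begin{equation}\label{2:sum}
\sum_{i\le k}\sigma_i^{2+\alpha}\le\Big(1+\frac2\alpha\Big)\sigma_k^\alpha,\qquad\sum_{j<k\le N}\sigma_k\le\frac2{\sigma_j},\qquad\sum_{k\le N}\sigma_k^2\le1+\log n.
\end{equation}
As $\varepsilon_i$ is proportional to $\sigma_i$, the first bound also applies to sums containing powers of $\varepsilon_i$. In particular
\begin{equation}\label{2:sum2}
\sum_k\rho_k^2\le\sum_k\sigma_k^2\varepsilon_k^{1/2}\ll1,\qquad\sum_k\rho_k^2L_k^2\ll\frac L{C_0}.
\end{equation}

\begin{lemma}\label{2:lemR}
Put $t_k=w^2g_k'(z_k)$ and $u_k^\circ=t_k/\sigma_k^2$. Then $\sum_k|\im t_k|\ll1$. Moreover, the indices can be divided into \emph{early} and \emph{late} ones in such a way that
\[\sum_{k\ \mathrm{early}}\sigma_k^2|1-u_k^\circ|^{1/2}\ll1,\qquad\text{and}\qquad\re u_k^\circ\le1-\frac1{18}\quad\text{for late }k.\]
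\end{lemma}

\noindent{\bf Proof.} Since $|g_k'(z_k)|\le\im g/\eta_k$, we have $|u_k^\circ|\le1$. Differentiating (\ref{2:mp}) at $z_k$ gives $t_k=t_0(1+kt_k)$. If $t_0=0$, then all $t_k$ vanish and we call every index late. Otherwise $t_k=1/(r_k+\omega)$, where $\omega=1/t_0-r_0$. The function $r\mapsto|\im(r+\omega)^{-1}|$ is unimodal with integral at most $\pi$, and $|t_k|\le1$. Hence $\sum|\im t_k|\le\pi+2$.

Call $k$ early if $r_k>2|\omega|$, and note that $1-u_k^\circ=\omega/(r_k+\omega)$. For early $k$ we have $|1-u_k^\circ|\le2|\omega|\sigma_k^2<1$, so the second assertion follows from (\ref{2:sum}) with $\alpha=1$, applied at the last early index. For late $k$ we have $|1-u_k^\circ|\ge1/3$, and $|u_k^\circ|\le1$ implies $2(1-\re u_k^\circ)\ge|1-u_k^\circ|^2$. \quad$\square$

\smallskip
\noindent\emph{The resolvents.} Define
\[S_k=w(H_k-z_k)^{-1}\quad(0\le k\le N),\qquad R_k=w(H_{k-1}-z_k)^{-1}\quad(1\le k\le N).\]
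These matrices are normal and have operator norm at most $\rho_k\le1/4$. Put
\begin{gather*}
\xi_k=\frac{\tr S_k-wg}{\rho_k},\qquad Y_k=\tr R_k-wg,\qquad u_k=\frac{\tr R_k^2}{\sigma_k^2},\\
Z_k=\va_k^*R_k\va_k-\tr R_k,\qquad X_k=Y_k+Z_k.
\end{gather*}
Note that $|\xi_k|=\Lambda(H_k,\mu_k;z_k)$, that $1+X_k=w+\va_k^*R_k\va_k$, and that $R_k,Y_k,u_k$ are $\mathcal F_{k-1}$-measurable. The relation $z_k=z_{k-1}+w$ and the Sherman-Morrison formula give
\begin{equation}\label{2:step}
S_{k-1}=R_k(1+R_k)^{-1},\qquad S_k=R_k-P_k,\qquad P_k:=\frac{R_k\va_k\va_k^*R_k}{1+X_k}.
\end{equation}
For $G=(H_{k-1}-\zeta)^{-1}$ with $\zeta\in\CC^+$ we have $\im G=\im\zeta\cdot G^*G$, and hence $|1+\va_k^*G\va_k|\ge\im\zeta\,\|G\va_k\|^2$. It follows that
\begin{equation}\label{2:rank}
|\tr P_k|\le\|P_k\|_F\le\rho_k,\qquad\Lambda(H_{k-1},\mu_k;\zeta)\le1+\Lambda(H_k,\mu_k;\zeta).
\end{equation}
The same identity for the imaginary part of a resolvent gives
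\begin{equation}\label{2:ward}
\|R_k\|_F^2\le\sigma_k^2+\rho_k|Y_k|,\qquad\|S_k\|_F^2\le\sigma_k^2+\rho_k^2|\xi_k|.
\end{equation}

Let $\tau$ be the first $k\in\{0,\dots,N\}$ with $|\xi_k|>L_k$, and let $\tau=\infty$ if there is none. For $1\le k\le N$, on the $\mathcal F_{k-1}$-measurable event $\{\tau\ge k\}$ we have
\begin{equation}\label{2:good}
\|S_{k-1}\|_F,\ \|R_k\|_F\le2\sigma_k,\qquad Y_k=\rho_k\xi_{k-1}+O(\sigma_k^2)\ll\rho_kL_k,\qquad|Y_k|\le\frac14.
\end{equation}
Indeed, $\|S_{k-1}\|_F^2\le2\sigma_{k-1}^2$ by (\ref{2:ward}) and (\ref{2:size}), and $R_k=S_{k-1}(1-S_{k-1})^{-1}$. Next, $Y_k=\rho_{k-1}\xi_{k-1}+\tr R_kS_{k-1}$, where $\rho_k-\rho_{k-1}=\sigma_k^2\rho_{k-1}$ and $|\xi_{k-1}|\le L_{k-1}\le2L_k$. The last bound in (\ref{2:good}) then holds once $C_0$ is large.

Finally, define
\[\mathcal B_k=\{|Z_k|>1/4\},\qquad\phi(x)=\min\{|x|^2,|x|^3\},\qquad\chi_k=\E_{k-1}\phi(Z_k).\]
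On $\{\tau\ge k\}$ we have $|1+X_k|\ge1/2$ outside $\mathcal B_k$, and by (\ref{2:var}) and (\ref{2:good}),
\begin{equation}\label{2:X}
\E_{k-1}|X_k|^2\ll\sigma_k^2+\rho_k^2L_k^2\ll\varepsilon_k^2,\qquad\E_{k-1}\big[(1+|X_k|)\one_{\mathcal B_k}\big]\ll\chi_k\ll\sigma_k^2.
\end{equation}

\subsection{Study of $Z_k$}

Summing the bound $\chi_k\ll\sigma_k^2$ over $k$ costs a factor $\log n$. The next lemma shows that this loss does not occur on average.

\begin{lemma}\label{2:lemZ}
For $0\le j<N$ we have
\begin{equation}\label{2:UI}
\E_j\sum_{j<k\le N}\one_{\{\tau\ge k\}}\Big(\chi_k+\sum_{l=1}^n|(R_k)_{ll}|^2\Big)\ll1.
\end{equation}
Consequently $\Xi:=\sum_{k=1}^N\one_{\{\tau\ge k\}}\chi_k$ satisfies $\|\Xi\|_{\exp}\ll1$.
\end{lemma}

\noindent{\bf Proof.} We condition on $\mathcal F_j$ and may assume that $\tau>j$. All expectations and norms in Steps 1--4 are conditional on $\mathcal F_j$. In these steps we redefine $R_i,P_i,X_i,Z_i$ to be zero on $\{\tau<i\}$. Fix $k>j$. Sums over $i$ run over $j<i<k$. Put $\delta_k=\varepsilon_k+\sigma_j/\sigma_k\le2$. By (\ref{2:sum}),
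\begin{equation}\label{2:delta}
\sum_i\sigma_i^4\delta_i\ll\sigma_k^2\delta_k,\qquad\sum_{j<k\le N}\sigma_k^2\delta_k\ll1.
\end{equation}
It therefore suffices to show that the $k$-th term of (\ref{2:UI}) has expectation $O(\sigma_k^2\delta_k)$.

Let $\vb,\vc$ be two further independent copies of $\va_1$, independent of $\mathcal F_N$. Let $\theta_i(\vx)$ be the indicator of $\|R_i\vx\|^2\le8\sigma_i^2$. Given $\mathcal F_{i-1}$, the variable $\|R_i\vb\|^2$ has mean at most $4\sigma_i^2$, so (\ref{2:var}) gives
\begin{equation}\label{2:theta}
\E_{i-1}\big[\|R_i\vb\|^4(1-\theta_i(\vb))\big]\le8\|R_i^*R_i\|_F^2\ll\rho_i^2\sigma_i^2\le\sigma_i^4\varepsilon_i^2.
\end{equation}

\smallskip
\noindent\emph{Step 1: $R_k$ is close to a martingale.} Put
\[Q_i=\theta_i(\va_i)R_i\va_i\va_i^*R_i,\qquad\mathcal M_k=\sum_i(Q_i-\E_{i-1}Q_i).\]
Then $|\tr Q_i|\le\|Q_i\|_F\le8\sigma_i^2$. On $\{\tau\ge k\}$, (\ref{2:step}) gives $R_k=S_{k-1}+R_kS_{k-1}$ and $S_i-S_{i-1}=R_i^2-R_i^2S_{i-1}-P_i$. Also $R_i^2=\E_{i-1}[(1+X_i)P_i]$. Hence $R_k=\one_{\{\tau\ge k\}}(\mathcal E_k-\mathcal M_k)$, where
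\[\mathcal E_k=S_j+R_kS_{k-1}+\sum_i\big(\E_{i-1}[X_iP_i]-R_i^2S_{i-1}\big)-\sum_i\big(P_i-Q_i-\E_{i-1}[P_i-Q_i]\big).\]
We claim that
\begin{equation}\label{2:E}
\|\mathcal E_k\|_4\ll\sigma_k\delta_k.
\end{equation}
We have $\|S_j\|_F\ll\sigma_j$, $\|R_kS_{k-1}\|_F\ll\rho_k\sigma_k\le\sigma_k\varepsilon_k$ and $\|R_i^2S_{i-1}\|_F\ll\rho_i^2\sigma_i\le\sigma_i^3\varepsilon_i$. By (\ref{2:rank}) and (\ref{2:X}), the contribution of $\mathcal B_i$ to $\E_{i-1}[X_iP_i]$ has Frobenius norm $O(\rho_i\sigma_i^2)$. To treat the complement, let $\|T\|_F=1$. Both $|\tr R_iTR_i|$ and $\|R_iTR_i\|_F$ are at most $2\rho_i\sigma_i$. By Cauchy-Schwarz, (\ref{2:var}) and (\ref{2:X}),
\[\big|\tr\big(T\,\E_{i-1}[X_iP_i\one_{\mathcal B_i^c}]\big)\big|\le2\,\E_{i-1}|X_i\,\va_i^*R_iTR_i\va_i|\ll(\sigma_i+\rho_iL_i)\rho_i\sigma_i.\]
Thus $\|\E_{i-1}[X_iP_i]\|_F\ll\sigma_i^3\varepsilon_i$ by (\ref{2:size}), and the first sum in $\mathcal E_k$ has Frobenius norm $O(\sigma_k\varepsilon_k)$.

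For the second sum, we always have $\|P_i-Q_i\|_F\ll\rho_i\le\sigma_k\varepsilon_k$. Outside $\mathcal B_i$ we also have
\[\|P_i-Q_i\|_F\ll\sigma_i^2|X_i|+\|R_i\va_i\|^2(1-\theta_i(\va_i)).\]
So (\ref{2:X}) and (\ref{2:theta}) give $\E_{i-1}\|P_i-Q_i\|_F^2\ll\sigma_i^4\varepsilon_i^2$. By (\ref{2:burk}), the second sum has $L^4$ norm $O(\sigma_k\varepsilon_k)$. This proves (\ref{2:E}).

\smallskip
\noindent\emph{Step 2: truncation.} Let $\vx$ be $\vb$ or $\vc$, and let $\E_i'$ be conditional expectation given $\mathcal F_i,\vb,\vc$. Put
\[v_i=\vb^*Q_i\vx,\qquad v_i'=v_i\,\theta_i(\vb)\theta_i(\vx)\one_{\{|v_i|\le\sigma_i\}},\qquad v_i''=v_i-v_i'.\]
Then $\vb^*\mathcal M_k\vx=U'+U''$, where $U'=\sum_i(v_i'-\E_{i-1}'v_i')$ and $U''=\sum_i(v_i''-\E_{i-1}'v_i'')$. Since $R_i$ is normal, Cauchy-Schwarz and (\ref{2:four}) give $\E_{i-1}'|v_i|^2\le3\|R_i\vb\|^2\|R_i\vx\|^2$. Hence $\E_{i-1}'|v_i'|^2\ll\sigma_i^4$, and (\ref{2:burk}) yields
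\begin{equation}\label{2:U}
\|U'\|_8\ll\sigma_k,\qquad\text{and likewise}\qquad\|\tr\mathcal M_k\|_8\ll\sigma_k.
\end{equation}
Moreover $\E_{i-1}'|v_i''|^2\le h_i+h_i'$, where
\[h_i=3\|R_i\vb\|^2\|R_i\vx\|^2\big(1-\theta_i(\vb)\theta_i(\vx)\big),\qquad h_i'=\theta_i(\vb)\theta_i(\vx)\,\E_{i-1}'\big[|v_i|^2\one_{\{|v_i|>\sigma_i\}}\big]\ll\sigma_i^4.\]

\smallskip
\noindent\emph{Step 3: the bilinear form.} Take $\vx=\vc$. Averaging first over the independent vectors $\vb$ and $\vc$, we obtain
\[\E|v_i|^4\le9\,\E\big[\theta_i(\va_i)\|R_i\va_i\|^8\big]\ll\sigma_i^8.\]
Thus $\E h_i'\ll\sigma_i^6$, and so $\|h_i'\|_2\ll\sigma_i^5\le\sigma_i^4\varepsilon_i$. By (\ref{2:four}) and (\ref{2:theta}) we also have $\|h_i\|_2\ll\sigma_i^4\varepsilon_i$. Now (\ref{2:burk}) gives
\[\|U''\|_4\ll\Big(\sum_i\sigma_i^4\varepsilon_i\Big)^{1/2}+\Big(\sum_i\sigma_i^8\Big)^{1/4}\ll\sigma_k\varepsilon_k^{1/2}.\]
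We have $|\vb^*R_k\vc|\le|U'|+\Omega$, where $\Omega=|U''|+|\vb^*\mathcal E_k\vc|$, and $\E\Omega^4\ll\sigma_k^4\delta_k$ by (\ref{2:four}) and (\ref{2:E}). Distinguishing which of $|U'|$ and $\Omega$ is larger, we find that
\begin{equation}\label{2:bil}
\E\big[|\vb^*R_k\vc|^4\one_{\{|\vb^*R_k\vc|^2>\sigma_k\}}\big]\ll\sigma_k^{-2}\E|U'|^8+\E\Omega^4\ll\sigma_k^4\delta_k.
\end{equation}
This holds for every $k>j$.

\smallskip
\noindent\emph{Step 4: the quadratic form and the diagonal.} Take $\vx=\vb$. Then
\[|v_i|\le\max\{|\vb^*R_i\va_i|^2,\ |\va_i^*R_i\vb|^2\},\]
and both terms in the maximum have the law of $|\vb^*R_i\vc|^2$. Hence $\E h_i'\ll\sigma_i^4\delta_i$ by (\ref{2:bil}), while $\E h_i\ll\sigma_i^4\varepsilon_i^2$ by (\ref{2:theta}). By (\ref{2:delta}) we obtain $\E|U''|^2\ll\sigma_k^2\delta_k$. Now $Z_k$ has the law of $\vb^*R_k\vb-\tr R_k$, and $\phi(x+x')\le8|x|^3+4|x'|^2$. Using (\ref{2:U}), (\ref{2:var}) and (\ref{2:E}), we conclude that
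\[\E\phi(Z_k)\ll\E|U'-\tr\mathcal M_k|^3+\E|U''|^2+\E|\vb^*\mathcal E_k\vb-\tr\mathcal E_k|^2\ll\sigma_k^2\delta_k.\]
For the diagonal, (\ref{2:four}) gives $\sum_l\E_{i-1}|(Q_i)_{ll}|^2\le3\sum_l(R_i^*R_i)_{ll}^2\ll\sigma_i^4\varepsilon_i^2$. Therefore $\E\sum_l|(\mathcal M_k)_{ll}|^2\ll\sigma_k^2\varepsilon_k^2$, and (\ref{2:E}) shows that $\E\sum_l|(R_k)_{ll}|^2\ll\sigma_k^2\delta_k$. This proves (\ref{2:UI}).

\smallskip
The last assertion follows by the classical argument of Khas'minskii. The variable $x_k=\one_{\{\tau\ge k\}}\chi_k$ is $\mathcal F_{k-1}$-measurable, and $\Xi^l\le l!\sum_{k_1\le\dots\le k_l}x_{k_1}\cdots x_{k_l}$ for every integer $l\ge1$. Applying (\ref{2:UI}) successively to the sums over $k_l,k_{l-1},\dots,k_1$ gives $\E\,\Xi^l\le l!\,C^l$. \quad$\square$

\subsection{Study of $\xi_k$}

We first compute one step of the process $\xi_k$. Put
\[d_k=|u_k-1|^{1/2}+\varepsilon_k^{1/2},\qquad\gamma_k=\sigma_k^2d_k+\rho_k^2L_k^2+\chi_k.\]

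\begin{lemma}\label{2:lemxi}
On $\{\tau\ge k\}$ we have $d_k\ll1$, $|\xi_k-\xi_{k-1}|\ll1$, and
\[\E_{k-1}(\xi_k-\xi_{k-1})=\sigma_k^2(u_k-1)\xi_{k-1}+O(\gamma_k),\qquad\E_{k-1}|\xi_k-\xi_{k-1}|^2\ll\gamma_k.\]
\end{lemma}

\noindent{\bf Proof.} We omit the index $k$, and write $\E$ for $\E_{k-1}$ and $S$ for $S_{k-1}$. By (\ref{2:good}) we have $|u|\le4$, so $d\ll1$. Define
\[V=\frac{R^2-\sigma^2R}\rho,\qquad F=\va^*V\va-sw,\qquad\Gamma=\frac F{1+X},\qquad f=\E F=s(u-1-Y).\]
Since $\va^*R\va=1+X-w$, we have $\tr P/\rho=s+\Gamma$. Thus $|\Gamma|\le2$ by (\ref{2:rank}), and $\xi_k=Y/\rho-s-\Gamma$. On the other hand $1/\rho_{k-1}=1/\rho+s$, so (\ref{2:step}) gives
\[\frac Y\rho-\xi_{k-1}=\tr\Big(\frac{R-S}\rho-sS\Big)+swg=\tr\big(V(1-S)\big)+s(1-w).\]
Combining the two formulas, we obtain the exact identity
\begin{equation}\label{2:exact}
\xi_k-\xi_{k-1}=f-\Gamma-\tr VS.
\end{equation}

We next estimate $V$. Since $\im w=-\eta_k\sigma^2$, the number $x_0=z_k+w/\sigma^2$ is real. Every eigenvalue of $R$ has the form $\zeta=w/(\lambda-z_k)$ with $\lambda$ real, and
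\[\zeta-\sigma^2=\frac{\sigma^2(x_0-\lambda)}{\lambda-z_k},\qquad\im\zeta=\frac{\eta_k\sigma^2(x_0-\lambda)}{|\lambda-z_k|^2}.\]
Hence $|\zeta^2-\sigma^2\zeta|=\rho|\im\zeta|$. As $R$ is normal, (\ref{2:ward}) gives
\begin{equation}\label{2:V}
0\le2\|V\|_F^2=\|R\|_F^2-\re\tr R^2\le\sigma^2(1-\re u)+\rho|Y|.
\end{equation}
By (\ref{2:good}) and (\ref{2:size}) we have $\rho|Y|\ll\sigma^2\varepsilon$ and $|Y|\ll\varepsilon$. Therefore
\[\|V\|_F\ll\sigma d,\qquad|\tr VS|\ll\sigma^2d,\qquad|f|\ll d.\]
In particular the right side of (\ref{2:exact}) is $O(1)$.

We have $(\Gamma-f)(1+X)=F-f-fX$. So (\ref{2:var}) and (\ref{2:X}) give
\[\E\big[|\Gamma-f|^2\one_{\mathcal B^c}\big]\ll d^2(\sigma^2+\rho^2L_k^2).\]
On $\mathcal B$ we use $|\Gamma-f|\ll1$ and the second bound in (\ref{2:X}). Together with Cauchy-Schwarz on $\mathcal B^c$, this yields
\[\E|\Gamma-f|^2\ll\gamma,\qquad\E|(\Gamma-f)X|\ll\gamma.\]
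The first of these bounds proves the assertion on the second moment. Finally $F-\Gamma=\Gamma X$, so by the second bound and (\ref{2:good}),
\[f-\E\Gamma=fY+\E[(\Gamma-f)X]=s(u-1)Y-sY^2+O(\gamma)=\sigma^2(u-1)\xi_{k-1}+O(\gamma).\]
In view of (\ref{2:exact}), this proves the lemma. \quad$\square$

We now bound the probability of stopping in terms of the finite quantity
\[K_1=1+\max_{0\le k\le N}\ \sup_{\zeta\in\CC^+}\|\Lambda(H_k,\mu_k;\zeta)\|_{\exp}.\]
The difference $\tr R_k^2-t_k$ is $w^2$ times the derivative of $\tr(H_{k-1}-\zeta)^{-1}-g_k(\zeta)$ at $z_k$. Hence (\ref{2:rank}) and Cauchy's formula on the circle $|\zeta-z_k|=\eta_k/2$ give
\begin{equation}\label{2:cauchy}
\|Y_k\|_{\exp}\ll K_1\rho_k,\qquad\|\tr R_k^2-t_k\|_{\exp}\ll K_1\rho_k^2.
\end{equation}
Only the square root of $K_1$ appears in the next lemma, and this will allow us to bound $K_1$ itself.

\begin{lemma}\label{2:lemtau}
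If $C_0$ is large enough, then with $K_2=C(K+\sqrt{K_1})$ we have
\[\PP(\tau\le k)\le2e^{-L_k/K_2},\qquad0\le k\le N.\]
\end{lemma}

\noindent{\bf Proof.} Put $\langle\xi\rangle=(1+|\xi|^2)^{1/2}$ and $\Phi(\xi)=e^{\langle\xi\rangle}$. The second derivatives of $\Phi$ on $\CC=\R^2$ are $O(\Phi)$, and $\log\Phi$ is Lipschitz. By Taylor's formula and Lemma \ref{2:lemxi}, on $\{\tau\ge k\}$,
\begin{equation}\label{2:taylor}
\E_{k-1}\Phi(\xi_k)\le\Phi(\xi_{k-1})\left(1+\sigma_k^2(\re u_k-1)\frac{|\xi_{k-1}|^2}{\langle\xi_{k-1}\rangle}+C\gamma_k\right).
\end{equation}
Let $\alpha_k=\sigma_k^2$ for late $k$ and $\alpha_k=0$ for early $k$. For a large absolute constant $C_1$, put
\[\beta_k=C_1\Big\{\sigma_k^2\Big(|u_k-u_k^\circ|^{1/2}+\one_{\{k\ \mathrm{early}\}}|1-u_k^\circ|^{1/2}+\varepsilon_k^{1/2}\Big)+\rho_k^2L_k^2+\chi_k\Big\}.\]
This variable is $\mathcal F_{k-1}$-measurable. We claim that for an absolute constant $C_2$, on $\{\tau\ge k\}$,
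\begin{equation}\label{2:lyap}
\E_{k-1}\Phi(\xi_k)\le(1-\alpha_k+\beta_k)\Phi(\xi_{k-1})+C_2\alpha_k.
\end{equation}
Suppose first that $k$ is early or that $|u_k-u_k^\circ|>1/36$. Then $\alpha_k+\gamma_k\ll\beta_k/C_1$. By (\ref{2:V}), the middle term in the bracket of (\ref{2:taylor}) is at most $\rho_k|Y_k||\xi_{k-1}|\ll\rho_k^2L_k^2$. So (\ref{2:lyap}) holds. In the remaining case $k$ is late, and $\re u_k-1\le-1/36$ by Lemma \ref{2:lemR}. Also $C\gamma_k\le C'\sigma_k^2+\beta_k$ for an absolute constant $C'$. Then (\ref{2:lyap}) holds because $\Phi(\xi)\big(C'+1-|\xi|^2/(36\langle\xi\rangle)\big)$ is bounded above on $\CC$.

Define
\[p_k=\prod_{k<i\le N}(1-\alpha_i),\qquad W_k=p_k\Phi(\xi_k)\exp\Big(-\langle\xi_0\rangle-2\sum_{i=1}^k\beta_i\Big).\]
Since $\alpha_k\le1/2$, we have $(1-\alpha_k+\beta_k)e^{-2\beta_k}\le1-\alpha_k$. Thus (\ref{2:lyap}) gives $\E_{k-1}W_k\le W_{k-1}+C_2(p_k-p_{k-1})$ on $\{\tau\ge k\}$. It follows that $W:=W_{\min\{\tau,N\}}$ satisfies $\E W\le1+C_2$, and so $\|\log^+W\|_{\exp}\ll1$. Moreover
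\[p_k\ge\prod_{k<i\le N}\frac{r_i-1}{r_i}=\frac{r_N-1}{r_k-1}\ge\frac{\varepsilon_k^2}2\ge\frac1{2L_k^4}\gg e^{-L_k/2}.\]
Put $\Theta=\sum_{k=1}^N\sigma_k^2|u_k-u_k^\circ|^{1/2}$. On $\{\tau\le N\}$ we have $\Phi(\xi_\tau)\ge e^{L_\tau}$, so Lemma \ref{2:lemR} and (\ref{2:sum2}) give
\[\frac{L_\tau}2\le\log^+W+\langle\xi_0\rangle+C\Big(1+\Theta+\Xi+\frac L{C_0}\Big).\]
We now fix $C_0$ so large that the term $CL/C_0$ is at most $L/4\le L_\tau/4$, and absorb it into the left side.

By hypothesis $\|\xi_0\|_{\exp}\le K$, and by Lemma \ref{2:lemZ} $\|\Xi\|_{\exp}\ll1$. By (\ref{2:cauchy}) and (\ref{2:size}), $\|u_k-u_k^\circ\|_{\exp}\ll K_1\varepsilon_k^2$, whence $\|\Theta\|_{\exp}\ll\sqrt{K_1}\sum\sigma_k^2\varepsilon_k\ll\sqrt{K_1}$. We conclude that $\|L_\tau\one_{\{\tau\le N\}}\|_{\exp}\le K_2$. As $\tau\le k$ implies $L_\tau\ge L_k$, the lemma follows. \quad$\square$

\subsection{Proof of Theorem \ref{2:thm}}\label{sec-pf2}

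For fixed $x\in\R$, the function $\eta\mapsto\eta\im g_N(x+\ii\eta)$ is continuous and nondecreasing. It tends to $n\nu(\{x\})$ as $\eta\to0$ and to $n$ as $\eta\to\infty$. Its value is the number $m_N$ attached to $z=x+\ii\eta$.

\smallskip
\noindent\emph{Proof of (\ref{2:a}).} Write $\Lambda(z)=\Lambda(H,\nu;z)$. We claim that for all $z=x+\ii\eta\in\CC^+$ and all $L\ge1$,
\begin{equation}\label{2:all}
\PP(\Lambda(z)>4C_0L)\le2e^{-L/K_2}.
\end{equation}
If (\ref{2:stand}) holds, then Lemma \ref{2:lemtau} even gives $\PP(\Lambda(z)>L)\le2e^{-L/K_2}$. If $C_0L\ge n$, the claim is trivial. Otherwise we can choose $z'=x+\ii\eta'$ with $\eta'>\eta$ and $\eta'\im g_N(z')=C_0L$. For real $\lambda$ we have $\eta/|\lambda-z|\le\eta'/|\lambda-z'|$, and hence
\[\eta\left|\frac1{\lambda-z}-\frac1{\lambda-z'}\right|\le\eta'\im\frac1{\lambda-z'}.\]
Summing over the eigenvalues of $H$, and integrating against $n\nu$, we get $\Lambda(z)\le2\Lambda(z')+2C_0L$. Since (\ref{2:stand}) holds at $z'$, this proves (\ref{2:all}).

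Thus $\|\Lambda(z)\|_{\exp}\ll K+\sqrt{K_1}$. The same argument applies with any $k\le N$ in place of $N$, so $K_1\ll K+\sqrt{K_1}$. Therefore $K_1\ll K$ and $K_2\ll K$, which proves (\ref{2:a}).

\smallskip
\noindent\emph{The logarithmic determinant.} By right continuity in $x$ and Fatou's lemma, it suffices to prove (\ref{2:b}) and (\ref{2:c}) when $x$ is not an atom of $\nu$. For (\ref{2:b}) we take $L=1$, and for (\ref{2:c}) the given $L$. We may assume that $C_0L<n$, since otherwise there is nothing to prove. Choose $z=x+\ii\eta$ with $m_N=C_0L$. Using principal branches, put
\[\ell_k(\zeta)=n\int\log(\lambda-\zeta)\,\mu_k(\ud\lambda),\qquad\Psi_k=\im\big(\tr\log(H_k-z_k)-\ell_k(z_k)\big).\]

For real $\lambda$ we have
\[\left|\one_{\{\lambda\le x\}}+\frac1\pi\arg(\lambda-z)+\frac1\pi\re\frac\eta{\lambda-z}\right|\ll\im\frac\eta{\lambda-z}.\]
Indeed, in the variable $t=(\lambda-x)/\eta$ the left side is $O(\min\{1,|t|^{-3}\})$, and the right side is $1/(1+t^2)$. Consequently
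\begin{equation}\label{2:smooth}
|\Delta(H,\nu;x)+\Psi_N/\pi|\ll|\xi_N|+m_N\ll|\xi_N|+L.
\end{equation}
The function $\arg(\lambda-z_0)$ increases from $-\pi$ to $0$, so integration by parts gives
\begin{equation}\label{2:psi0}
|\Psi_0|\le\pi\sup_t|\Delta(D,\mu;t)|,\qquad|\E\Psi_0|\le\pi\sup_t|\E\Delta(D,\mu;t)|.
\end{equation}

It remains to estimate $\Psi_N-\Psi_0$. We have
\[\ell_k(\zeta)=\ell_{k-1}\Big(\zeta-\frac1{1+g_k(\zeta)}\Big)+\log(1+g_k(\zeta))-\frac{g_k(\zeta)}{1+g_k(\zeta)},\]
because the two sides have the same derivative by (\ref{2:mp}), and their difference tends to $0$ as $\zeta\to\ii\infty$. Hence $\ell_k(z_k)-\ell_{k-1}(z_{k-1})=\log(1+g)-wg$. In the same way, the determinant formula for a rank-one perturbation gives
\[\tr\log(H_k-\zeta)-\tr\log(H_{k-1}-\zeta)=\log\big(1+\va_k^*(H_{k-1}-\zeta)^{-1}\va_k\big).\]
If two numbers both lie in the upper half-plane, or both in the lower one, then the difference of their logarithms is the logarithm of their quotient. We obtain
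\begin{equation}\label{2:psi}
\Psi_k-\Psi_{k-1}=\arg(1+X_k)+\im\big(wg-\tr\log(1+R_k)\big).
\end{equation}
Here $wg-\tr\log(1+R_k)=-Y_k+\frac12\tr R_k^2+O(\rho_k\|R_k\|_F^2)$. Also
\[\arg(1+X_k)=\im\big(X_k-\tfrac12X_k^2\big)+O(\phi(X_k)),\]
by Taylor's formula if $|X_k|\le1/2$ and trivially otherwise. Note that $\phi(X_k)\le8\phi(Z_k)+4|Y_k|^2$. When $q$ is even, $H_{k-1}$ is real and $R_k$ is symmetric. So in all cases (\ref{2:var}) reads
\[\E_{k-1}Z_k^2=(1+\kappa)\Big(\tr R_k^2-\sum_l(R_k)_{ll}^2\Big).\]
Collecting terms, we find that
\begin{equation}\label{2:drift}
\E_{k-1}(\Psi_k-\Psi_{k-1})=-\frac\kappa2\im\tr R_k^2+O\Big(\chi_k+\sum_l|(R_k)_{ll}|^2+|Y_k|^2+\rho_k\|R_k\|_F^2\Big).
\end{equation}
This holds whether or not $\tau\ge k$.

\smallskip
\noindent\emph{Proof of (\ref{2:b}).} We take expectations in (\ref{2:drift}) and sum over $k$. By Lemma \ref{2:lemR}, (\ref{2:cauchy}) and (\ref{2:sum2}), the main term contributes $O(K)$. By (\ref{2:ward}), (\ref{2:cauchy}) and $\sigma_k^2\le\rho_k$, the last two error terms contribute $O(K^2\sum\rho_k^2)=O(K^2)$. The first two error terms, restricted to $\{\tau\ge k\}$, contribute $O(1)$ by Lemma \ref{2:lemZ}. On $\{\tau<k\}$ we bound their sum by $3\|R_k\|_F^2\le3\sigma_k^2+3\rho_k|Y_k|$. Since $\PP(\tau<k)\ll K/L_k=K\varepsilon_k^{1/2}$ by Lemma \ref{2:lemtau}, this part contributes $O(K)$.

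Hence $|\E\Psi_N-\E\Psi_0|\ll K^2$. Together with (\ref{2:smooth}), (\ref{2:psi0}) and $\E|\xi_N|\ll K$, this proves (\ref{2:b}).

\smallskip
\noindent\emph{Proof of (\ref{2:c}).} On $\{\tau\ge k\}$ the right side of (\ref{2:drift}) is $O(\sigma_k^2+\rho_k^2L_k^2)$. The only term of (\ref{2:psi}) which depends on $\va_k$ is $\arg(1+X_k)$, and its modulus is at most $\pi\min\{1,|X_k|\}$. So by (\ref{2:X}) the conditional variance of (\ref{2:psi}) is also $O(\sigma_k^2+\rho_k^2L_k^2)$ on this event. By (\ref{2:sum}) and (\ref{2:sum2}), these bounds sum to $O(1+\log n+L)=O(L)$.

We apply (\ref{2:freed}), with $t=L$ and $b=2\pi$, to the martingale part of $\sum_k\one_{\{\tau\ge k\}}(\Psi_k-\Psi_{k-1})$, and we apply Lemma \ref{2:lemtau} with $k=N$. With probability at least $1-4e^{-cL/K}$ we then have $\tau=\infty$, $|\xi_N|\le L$ and $|\Psi_N-\Psi_0|\ll L$. Now (\ref{2:c}) follows from (\ref{2:smooth}) and (\ref{2:psi0}). Theorem \ref{2:thm} is proved. \quad$\square$

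\section{Theorem \ref{1:thm}}\label{sec-thm1}

We now convert the eigenvalue count for the product into an eigenvalue count for a sum, and apply Theorem \ref{2:thm} once to each code.

\subsection{Some lemmas}

Fix $x>0$ and $\epsilon>0$, and let $h(\lambda)=-x/(\lambda+\epsilon)$. This function is strictly increasing on $[0,\infty)$ and maps $\CC^+$ onto itself. Let $\Sigma,\Sigma'$ be positive semidefinite $n\times n$ matrices, and let $\varrho,\varrho'$ be compactly supported probability measures on $[0,\infty)$. Put $\Sigma_\epsilon=\Sigma+\epsilon$. Let $\varrho_\epsilon$ and $h(\varrho)$ be the images of $\varrho$ under $\lambda\mapsto\lambda+\epsilon$ and under $h$.

\begin{lemma}\label{3:syl}
We have
\[\Delta\big(\Sigma_\epsilon^{1/2}\Sigma'\Sigma_\epsilon^{1/2},\ \varrho_\epsilon\boxtimes\varrho';\ x\big)=\Delta\big(h(\Sigma)+\Sigma',\ h(\varrho)\boxplus\varrho';\ 0\big).\]
\end{lemma}

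\noindent{\bf Proof.} We have
\[\Sigma_\epsilon^{1/2}\Sigma'\Sigma_\epsilon^{1/2}-x=\Sigma_\epsilon^{1/2}\big(h(\Sigma)+\Sigma'\big)\Sigma_\epsilon^{1/2},\]
so the two eigenvalue counts agree by Sylvester's law of inertia. The same identity holds for free positive elements with laws $\varrho,\varrho'$ in a von Neumann algebra with a faithful normal tracial state $\varphi$. So the two masses agree as well, provided that Sylvester's law holds in such an algebra. We recall its proof.

Let $T$ be self-adjoint, and let $U$ be positive and invertible. Put $E=\one_{(0,\infty)}(T)$ and $E'=\one_{(-\infty,0]}(UTU)$. By polar decomposition, the range projection $E''$ of $UE'$ has $\varphi(E'')=\varphi(E')$. The quadratic form of $T$ is nonpositive on the range of $E''$, and positive on the nonzero vectors in the range of $E$. Thus $E\wedge E''=0$, and $\varphi(E)+\varphi(E'')=\varphi(E\vee E'')\le1$. This means that $\varphi(\one_{(-\infty,0]}(UTU))\le\varphi(\one_{(-\infty,0]}(T))$. Replacing $(T,U)$ by $(UTU,U^{-1})$ gives the reverse inequality. \quad$\square$

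\begin{lemma}\label{3:mob}
For $\zeta\in\CC^+$ we have $\Lambda(h(\Sigma),h(\varrho);h(\zeta))=\Lambda(\Sigma,\varrho;\zeta)$.
\end{lemma}

\noindent{\bf Proof.} A direct computation gives
\[\frac{\im h(\zeta)}{h(\lambda)-h(\zeta)}=\frac{\im\zeta}{\bar\zeta+\epsilon}+\frac{\zeta+\epsilon}{\bar\zeta+\epsilon}\cdot\frac{\im\zeta}{\lambda-\zeta}.\]
We sum over the eigenvalues of $\Sigma$ and subtract the integral against $n\varrho$. The constant term cancels, and the factor $(\zeta+\epsilon)/(\bar\zeta+\epsilon)$ has modulus 1. \quad$\square$

\begin{lemma}\label{3:grid}
Let $T$ be a Hermitian $n\times n$ matrix, and put $x_i=\inf\{t:\varrho((-\infty,t])\ge i/n\}$ for $1\le i\le n$. Then
\[\sup_t|\Delta(T,\varrho;t)|\le1+\max_i\max\big\{|\Delta(T,\varrho;x_i)|,\ |\Delta(T,\varrho;x_i-)|\big\}.\]
\end{lemma}

\noindent{\bf Proof.} On each of the intervals $(-\infty,x_1)$, $[x_i,x_{i+1})$ and $[x_n,\infty)$, the function $n\varrho((-\infty,t])$ varies by at most 1. The eigenvalue count is monotone, and $\Delta$ vanishes at $\pm\infty$. \quad$\square$

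\subsection{Proof of Theorem \ref{1:thm}}

\noindent\emph{The upper bounds.} Put $\Sigma=\B^*\B$ and $\varrho=\Pi_{N_b}$, and let $L\ge1+\log n$. We apply Theorem \ref{2:thm} to $\B$, with $D=0$, $\mu=\Pi_0$ and $K=1$. Using also Lemma \ref{3:grid}, we obtain
\begin{equation}\label{3:B}
\sup_\zeta\|\Lambda(\Sigma,\varrho;\zeta)\|_{\exp}\ll1,\quad\sup_t|\E\Delta(\Sigma,\varrho;t)|\ll1,\quad\PP\Big(\sup_t|\Delta(\Sigma,\varrho;t)|>CL\Big)\le8ne^{-cL}.
\end{equation}
Here and below, bounds of this kind pass to pointwise limits, and in particular to left limits, by bounded convergence and Fatou's lemma.

For $\epsilon\ge0$ define
\[\Delta_\epsilon(x)=\Delta\big(\Sigma_\epsilon^{1/2}\A^*\A\Sigma_\epsilon^{1/2},\ \varrho_\epsilon\boxtimes\Pi_{N_a};\ x\big).\]
Fix $x>0$ and $\epsilon>0$, and apply Theorem \ref{2:thm} to $\A$, with $D=h(\Sigma)$ and $\mu=h(\varrho)$. The matrix $D$ is independent of $\A$, takes finitely many values, and is real if $q$ is even. By Lemma \ref{3:mob} and (\ref{3:B}), we may take for $K$ an absolute constant. As $h$ is strictly increasing, the last two bounds in (\ref{3:B}) hold for $(D,\mu)$ as well. Now Lemma \ref{3:syl}, (\ref{2:b}) and (\ref{2:c}) give
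\begin{equation}\label{3:eps}
|\E\Delta_\epsilon(x)|\le C,\qquad\PP(|\Delta_\epsilon(x)|>CL)\le12ne^{-cL},
\end{equation}
where the constants do not depend on $x$ or $\epsilon$.

As $\epsilon\to0$, the matrices converge and $\varrho_\epsilon\boxtimes\Pi_{N_a}$ converges weakly to $\varrho\boxtimes\Pi_{N_a}$. The probability space is finite, so for all $x$ outside a countable set we have $\Delta_\epsilon(x)\to\Delta_0(x)$ at every sample point. Also $\Delta_0(x)=0$ for $x<0$. Taking one-sided limits, we see that (\ref{3:eps}) holds for $\Delta_0(x)$ and $\Delta_0(x-)$ at every real $x$. By Lemma \ref{3:grid},
\begin{equation}\label{3:zero}
\sup_x|\E\Delta_0(x)|\le C,\qquad\PP\Big(\sup_x|\Delta_0(x)|>CL\Big)\le24n^2e^{-cL}.
\end{equation}

The $N_a\times N_a$ matrix $\A\B^*\B\A^*$ and the $n\times n$ matrix $\Sigma^{1/2}\A^*\A\Sigma^{1/2}$ have the same nonzero eigenvalues. The measure $\Pi_{N_b}\boxtimes\Pi_{N_a}$ is the image of $\bar\mu:=\mu_{\MP}(y_a)\boxtimes\mu_{\MP}(y_b)$ under multiplication by $N_aN_b$. Hence
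\begin{equation}\label{3:link}
N_a\big(M_\cf(x)-M_\boxtimes(x)\big)=\Delta_0(N_aN_bx),\qquad x\in\R.
\end{equation}
So (\ref{3:zero}) gives (\ref{1:mean}). It also gives (\ref{1:tail}), on taking for $L$ a large absolute multiple of $\log(2n)+t$.

\smallskip
\noindent\emph{The lower bound.} Put $G_a=\A^*\A/N_a$ and $G_b=\B^*\B/N_b$, and let $\lambda_1,\dots,\lambda_n\ge0$ be the eigenvalues of $G_aG_b$. The diagonal entries of $G_b$ equal 1, and $J=\sum_{i\ne j}|(G_b)_{ij}|^2$ has mean $(n-1)y_b$. By Lemma \ref{2:lemQ} we have $\E\sum\lambda_i=n$ and
\[\E\Big[\sum_i\lambda_i^2\,\Big|\,\B\Big]=\Big(1-\frac1{N_a}\Big)(n+J)+\frac{n^2+(1+\kappa)J}{N_a}.\]
Therefore
\[\E\sum_i\lambda_i^2=n(1+y_a+y_b)-y_a-y_b+\kappa y_ay_b\Big(1-\frac1n\Big).\]
By freeness, the first two moments of $\bar\mu$ are $1$ and $1+y_a+y_b$. The support of $\bar\mu$ lies in $[0,\ell]$, where $\ell=(1+\sqrt{y_a})^2(1+\sqrt{y_b})^2$. Let $f(\lambda)=\max\{\ell-\lambda,0\}^2$. Then $f(\lambda)\le(\ell-\lambda)^2$, with equality on $[0,\ell]$, and so
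\[n\int f\,\ud\bar\mu-\E\sum_if(\lambda_i)\ge n\int(\ell-\lambda)^2\,\bar\mu(\ud\lambda)-\E\sum_i(\ell-\lambda_i)^2\ge y_a+y_b-\kappa y_ay_b.\]
The total variation of $f$ on $[0,\infty)$ is $\ell^2$. By (\ref{3:link}) and integration by parts, the left side is at most $\ell^2N_a\sup_x|\E M_\cf(x)-M_\boxtimes(x)|$. This proves (\ref{1:lower}), and with it Theorem \ref{1:thm}. \quad$\square$

\end{document}
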